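# A Short Convergence Proof for the Modified Homogeneous Algorithm

Claude

*Autonomous unpublished manuscript*

Jacobson and Pels proved that their modified homogeneous algorithm either stops at a stationary point or generates a sequence whose accumulation points are all stationary. They assumed a continuously differentiable function, a compact initial level set, and a safeguard constant large enough to bound the gradient on that set.

This note proves their theorem under the same assumptions by a single covering argument. The only fact needed from differential calculus is the one which shows that Armijo's rule terminates. The argument also shows that, if the algorithm does not stop, the whole sequence of gradients tends to zero.

## 1. Introduction

In [1] Jacobson and Pels combined the homogeneous algorithm of Jacobson and Oksman [2] with Armijo's step size rule [3], and proved convergence of the resulting method. Their proof represents the algorithm by a set-valued map. It then uses the mean value theorem and a chain of local estimates to verify the hypotheses of a general theorem of Polak [4].

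The simplest alternative known to us is the textbook proof for gradient-related directions; see Bertsekas [5, Proposition 1.2.1], and [6, Theorem 2.2.5] for a recent proof of this type. It is readily adapted to the trial steps and variable coefficient of [1]. After checking that the line search terminates, one supposes that a subsequence converges to a nonstationary point and shows that its step sizes tend to zero. One then applies the mean value theorem to the last rejected trial steps, extracts a convergent subsequence of directions, and passes to the limit to reach a contradiction.

In both proofs, termination of the line search is followed by a second analytic argument which rules out steps that are too short. We show that this second argument can be dropped. The termination argument already says that certain open sets cover all pairs consisting of a point and a descent direction, and a finite subcover bounds the step size from below. No mean value theorem, remainder estimate, subsequence extraction, or general convergence theorem is used.

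The underlying ideas are classical. A lower bound on the step size away from stationary points is the heart of [1], and it appears for compact sets in Truong and Nguyen [7, Lemma 3.1]. The persistence of a strict descent inequality under small perturbations is familiar from Polak's work [4, 8]. Our contribution is only to arrange these ideas as a cover of the point–direction pairs, so that no estimate remains to be made. We know of no earlier proof in this form.

## 2. Preliminaries

Let $F: R^n \to R$ have gradient $g$. As in [1], a point $x$ is called *desirable* if $g(x) = 0$. The rate of descent at $x$ along $p$ is

$$s(x,p) \triangleq -p^T g(x) = \lim_{t \downarrow 0} \frac{F(x) - F(x+tp)}{t}. \tag{1}$$

The algorithm fits the homogeneous model

$$F(x) = \frac{1}{\gamma}(x-\beta)^T g(x) + \bar\omega$$

to recent iterates, obtaining estimates $\beta_i \in R^n$ and $\gamma_i \in R$. Our proof is valid whatever values these estimates take, so the updating formulas are not needed.

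## 3. Modified Algorithm

We restate the algorithm of [1, Section 3], numbering the iterates consecutively through all restarts. A point $x_0$ and positive constants $\eta_1$, $\eta_2$, $N$ are given. The trial step sizes are $t_k = 1/(2^k k!)$ for $k = 0, 1, \ldots$, and we use only that they decrease to zero. The algorithm begins at Step 1 with $i = 0$.

*Step 1 (gradient direction).* Reinitialize the model, put $p_i = -g(x_i)$ and $\gamma_i = 2$, and go to Step 3.

*Step 2 (model direction).* If the pivot of the model update has absolute value at most $\eta_1$, go to Step 1. Otherwise compute $\beta_i$ and $\gamma_i$, and put $p_i = \pm(x_i - \beta_i)$, with the sign that makes $s(x_i,p_i) \ge 0$. If

$$s(x_i,p_i) \ge \eta_2 \qquad\text{and}\qquad \|p_i\| + |\gamma_i| \le N, \tag{2}$$

go to Step 3; if not, go to Step 1.

*Step 3 (Armijo's rule).* Let $\rho_i$ be the first $t$ in the list $t_0, t_1, \ldots$ for which

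$$F(x_i) - F(x_i + t p_i) \ge \frac{t\, s(x_i,p_i)}{|\gamma_i| + 2}, \tag{3}$$

and put $x_{i+1} = x_i + \rho_i p_i$.

*Step 4.* Increase $i$ by one. Stop if $g(x_i) = 0$, and otherwise go to Step 2.

Whichever direction is used in Step 3, we have

$$s(x_i,p_i) \ge \min\{\eta_2,\ \|g(x_i)\|^2\}. \tag{4}$$

## 4. Convergence

The assumptions are those of [1]:

(i) $F$ is continuously differentiable on $R^n$.

(ii) The set $L \triangleq \{x \mid F(x) \le F(x_0)\}$ is compact.

(iii) $\|g(x)\| \le N - 2$ for all $x \in L$.

**Main Theorem.** *Under (i)–(iii), the algorithm either stops at a desirable point or generates an infinite sequence with $g(x_i) \to 0$. In the latter case every accumulation point of $\{x_i\}$ is desirable.*

*Proof.* The sets

$$U_k \triangleq \left\{(x,p) \;\middle|\; F(x) - F(x + t_k p) > \tfrac12\, t_k\, s(x,p)\right\}, \qquad k = 0, 1, \ldots,$$

are open by (i), and by (1) they cover all pairs with $s(x,p) > 0$. If $(x_i,p_i) \in U_k$, then $t_k$ passes the test (3), so $\rho_i \ge t_k$.

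In particular, Step 3 always terminates: by (4), either $s(x_i,p_i) > 0$, or $g(x_i) = p_i = 0$ and $t_0$ passes. By (3), $F(x_i)$ never increases, so $x_i \in L$. Hence $\|p_i\| + |\gamma_i| \le N$, by (2) for model directions and by (iii) for gradient directions. By Step 4, the algorithm can stop only at a desirable point.

Suppose that it does not stop, and fix $\epsilon \in (0, \eta_2]$. The set

$$K \triangleq \{(x,p) \mid x \in L,\ \|p\| \le N,\ s(x,p) \ge \epsilon\}$$

is compact, so it is covered by $U_0, \ldots, U_m$ for some $m$. Whenever $\|g(x_i)\|^2 \ge \epsilon$, the pair $(x_i,p_i)$ lies in $K$ by (4). Then $\rho_i \ge t_m$, and (3) gives

$$F(x_i) - F(x_{i+1}) \ge \frac{t_m\, \epsilon}{N+2}. \tag{5}$$

Since $F$ is bounded below on $L$, this happens for only finitely many $i$. As $\epsilon$ can be arbitrarily small, $g(x_i) \to 0$. By continuity, $g$ vanishes at every accumulation point. ∎

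*Remark 1.* Take $\epsilon = \eta_2$. By (2), every step along a model direction has $(x_i,p_i) \in K$ and so satisfies (5). Under (i)–(iii), therefore, only finitely many model steps occur. An infinite run with fixed $\eta_2$ eventually coincides with steepest descent using Armijo's rule with coefficient $1/4$.

*Remark 2.* The conclusion about accumulation points needs only (i). Termination of Step 3 and monotonicity of $F(x_i)$ did not use (ii) or (iii). Given an accumulation point $x^*$, let $C$ be the closed unit ball about it. In $K$ and (5), replace $L$ by $C$ and $N$ by $\max\{N,\ 2 + \max_C \|g\|\}$. The modified (5) then holds whenever $x_i \in C$ and $\|g(x_i)\|^2 \ge \epsilon$. There are only finitely many such $i$, because $F(x_i)$ never increases and $F$ is bounded below on $C$. Hence $\|g(x^*)\|^2 \le \epsilon$ for every $\epsilon \in (0,\eta_2]$, and $g(x^*) = 0$.

## 5. Conclusion

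The convergence theorem of Jacobson and Pels follows from the definition of the directional derivative and the Heine–Borel theorem. The first gives an acceptable trial step for each descent direction. The second shows that finitely many trial steps serve for a whole compact set of points and descent directions.
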